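# The Noise Between Neurons in Stochastic Gradient Descent: A Computational Separation from Diagonal Noise on Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise of stochastic gradient descent (SGD) is often modelled by Gaussian noise with the same trace or the same diagonal. We show that the discarded correlations between neurons can decide what is learned in polynomial time. We study Gaussian single-index models with fresh samples and the square loss. The conditional mean of the label has no Hermite component below degree $k$. Its conditional second moment is even, and first departs from a constant at degree $\ell\ge4$.

For $k>45(\ell+10)$, one-pass spherical SGD followed by training of the output layer learns every such model in $d^{O(\ell)}$ steps. It uses a two-layer ReLU or absolute-value network of constant width, with output weights at three prescribed scales and with suitable signs. Gaussian noise with the full SGD covariance does the same.

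We then prove two lower bounds for Gaussian noise, assuming polynomially bounded models and an arbitrarily small inverse-polynomial noise floor. Keeping only the trace, the diagonal, or the whole covariance block of each neuron raises the cost to $d^{\Omega(k)}$. This holds for every update rule, on absolute-value networks and on bias-free ReLU networks with two layers. With the full covariance, every architecture has cost $d^{\Omega(\ell)}$, so our exponent has the optimal order.

## 1. Introduction

SGD differs from gradient descent by an unbiased noise whose covariance is far from isotropic. Zhu et al. (2019) asked whether this structure matters once the magnitude of the noise is fixed. In their experiments, isotropic noise with the trace of the SGD covariance did not reproduce the performance of SGD. Neither did noise with its exact diagonal. They explained the gap by the alignment of the covariance with the Hessian.

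Later theory developed the connection with curvature. Label noise penalizes sharpness (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022), and it recovers sparse vectors in a model where isotropic noise does not (HaoChen et al., 2021). SGD noise can also merge neurons (Chen et al., 2023) and create spikes in the spectrum of the weights (Demir and Dogan, 2026). These works do not show that a learning problem becomes hard when the off-diagonal covariance is removed.

Single-index models allow this question to be posed in terms of complexity. For online SGD with one neuron, the training time is governed by the information exponent $k$ (Ben Arous et al., 2021). Methods based on label correlations have cost $d^{\Omega(k)}$ (Damian et al., 2022; Abbe et al., 2023). Barzilai and Shamir (2026) prove such bounds for SGD itself under the correlation loss.

Several ways around this barrier are known. One can reuse samples (Dandi et al., 2024; Lee et al., 2024), change the loss (Joshi et al., 2024), or build a network that emulates another algorithm (Abbe and Sandon, 2020). The closest result to ours is that of Tsiolis et al. (2025). They update the two layers one after the other on the same sample. This puts $y^2$ into the *mean* of the update, and the information exponent of $y^2$ then governs learning, with much smaller constants than ours. Here the mean of the gradient estimate is always the gradient of the square loss. Only the covariance varies.

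Our contributions are the following.

(1) We prove that SGD learns through the correlations between the noises of different neurons (Theorem 1). In our setting the second moment of the label leaves no trace in the covariance of any single neuron. For suitable output weights and $k>45(\ell+10)$, learning nevertheless takes $d^{O(\ell)}$ steps.

(2) We prove that these correlations cannot be dropped (Theorem 2). On the networks specified there, isotropic, diagonal, neuron-wise and Hessian-shaped Gaussian noise all have cost $d^{\Omega(k)}$, however training is tuned. The same theorem shows that the order $\ell$ of our exponent is optimal for Gaussian noise with the SGD covariance.

(3) We compute the force responsible for learning (Propositions 2 and 3). It is the gradient of an explicit potential that is absent from the loss.

**Table 1.** Compared dynamics. Here $\Sigma$ is the covariance of a one-sample gradient and $D$ is the number of parameters.

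| Dynamics | Covariance $C(\theta)$ | Remarks |
|---|---|---|
| Gaussian SGD | $\Sigma$ | Has the first two moments of SGD. |
| GLD block | Block diagonal of $\Sigma$ | One block holds all parameters of one neuron. |
| GLD diagonal | $\operatorname{diag}\Sigma$ | Has every coordinate variance of SGD. |
| GLD dynamic | $(\operatorname{Tr}\Sigma/D)I$ | Has the noise magnitude of SGD. |
| GLD Hessian | $\mathbb E[\nabla_\theta f\,\nabla_\theta f^T]$ | The Gauss–Newton part of the Hessian. |

## 2. Background

**The data.** Let $x\sim\mathcal N(0,I_d)$, let $u$ be an unknown unit vector, and put $z=u\cdot x$. The conditional law of the label $y$ depends only on $z$. Unless stated otherwise, it is fixed as $d\to\infty$. We assume that $y$ has all moments and that $\mathbb Ey^2=1$. Write
$$g(z)=\mathbb E[y\mid z],\qquad G(z)=\mathbb E[y^2\mid z].$$

**Definition 1.** The model has *type* $(k,\ell)$ if

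1. $g$ is orthogonal to all polynomials of degree less than $k$;
2. $G$ is even, and $\ell$ is the least integer with $M_\ell:=\mathbb E[(y^2-1)z^\ell]\ne0$.

Thus $\ell$ is even. Throughout the paper, $k,\ell\ge4$. The goal is to learn $g_u(x)=g(u\cdot x)$. Norms of functions are taken under the Gaussian measure, in $L^2$ unless indicated.

**The network.** Fix $c\in[0,1]$ and let
$$f_\theta(x)=\sum_j a_j\sigma(w_j\cdot x+b_j),\qquad \sigma(t)=|t|+ct. \tag{1}$$
The case $c=0$ is the absolute value, and $c=1$ is twice the ReLU. We set $\sigma'(0)=1+c$. The loss is $L(\theta)=\frac12\mathbb E(y-f_\theta(x))^2$.

**SGD and its Gaussian variants.** SGD estimates $-\nabla L$ by $(y-f_\theta(x))\nabla_\theta f_\theta(x)$, using one fresh sample. Let $\Sigma(\theta)$ be the covariance of this estimate. The Gaussian dynamics of Table 1 instead use a draw from
$$\mathcal N\big(-\nabla L(\theta),\ C(\theta)+\varrho^2I\big). \tag{2}$$
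The floor $\varrho$ models finite precision. As in Zhu et al. (2019), GLD stands for gradient Langevin dynamics.

**Training.** The positive result uses two stages, as is common for these models (Damian et al., 2022; Lee et al., 2024).

*Stage 1.* The biases are zero and the output weights are fixed. The hidden weights start independent and uniform on the unit sphere. At each of $T$ steps, every neuron moves by $\eta$ times the tangential part of its gradient estimate and is renormalized.

*Stage 2.* The hidden weights are frozen, and the biases are drawn independently from $\mathcal N(0,1)$. The output weights restart from zero and take $T$ steps of size $T^{-1/2}$, projected onto the ball of radius $d$. Their time average defines the predictor $\hat f$.

## 3. The behaviors of correlated and uncorrelated noise

### 3.1 The covariance of a single neuron

The function $G$ enters $\Sigma$ only through $\mathbb E[G\,\nabla_\theta f\,\nabla_\theta f^T]$. The diagonal blocks of this matrix do not depend on $G$.

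**Proposition 1 (The blocks do not see the second moment).** *Suppose that $c=0$, or that the network has no biases. Let $\phi_j$ be the gradient of $f_\theta(x)$ with respect to all parameters of neuron $j$. Then, at every $\theta$,*
$$\mathbb E[G(z)\,\phi_j\phi_j^T]=\mathbb E[\phi_j\phi_j^T].$$

In particular, when the network output is small, each neuron in Stage 1 receives almost exactly isotropic noise.

### 3.2 Correlated noise learns

Put
$$\varepsilon=d^{-(\ell+10)},\qquad \eta=\varepsilon^{-2},\qquad T=\varepsilon^{-45/2}.$$
We use $J+2$ neurons, denoted $v_1,v_2,w_1,\dots,w_J$. Their output weights in Stage 1 are
$$a_1=\varepsilon^6\ \text{ for }v_1,\qquad a_2=\pm\varepsilon^7\ \text{ for }v_2,\qquad a_3=\pm\varepsilon^{15}\ \text{ for all }w_j. \tag{3}$$
We call the $w_j$ the *slow* neurons.

**Theorem 1 (Learning from correlations between neurons).** *Let the model have type $(k,\ell)$ with $k>45(\ell+10)$. Run the two stages with SGD, or with Gaussian SGD and $0\le\varrho\le\varepsilon^{18}$.*

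*There are a choice of the two signs in (3) and a constant $m_*>0$, depending only on $c$ and the label law, with the following property. For each $\delta>0$ there is a $J$ such that, for all large $d$ and every $u$, with probability at least $1-\delta$:*

*(a) after Stage 1, $\max_j|u\cdot w_j|\ge m_*$, and $\max_j|u\cdot w_j|\ge1-\delta$ if $g$ is odd;*

*(b) $\|\hat f-g_u\|^2\le\delta$.*

*If $g$ is odd, the conclusion $\max_j|u\cdot w_j|\ge1-\delta$ holds uniformly over such label laws with a common $G$ and common moment bounds.*

We make two remarks. First, the number of steps does not depend on $k$. Second, the theorem holds for Gaussian noise, so moments of the noise beyond the second are not responsible.

### 3.3 Uncorrelated noise does not learn

For the lower bounds we allow much more general training. A *learner* chooses each $\theta_t\in\mathbb R^D$ as an arbitrary randomized function of the past and receives a draw from (2). After $T$ steps it produces an output. Its *cost* is $TD$. This covers any initialization, step sizes, momentum, normalization, and averaging of repeated draws.

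We require, for some constant $\beta$ that may be arbitrarily large, that
$$\varrho\ge d^{-\beta},\qquad \|f_{\theta_t}\|_6\le d^\beta,\qquad \big\||\nabla_\theta f_{\theta_t}|\big\|_6\le d^\beta. \tag{4}$$
Let $u$ be uniform on the sphere. The learner *fails* if, with probability $1-o(1)$, both of the following hold:

- its predictor satisfies $\|\hat f-g_u\|^2\ge\|g\|^2-o(1)$;
- any polynomially many unit vectors that it outputs all have overlap $o(1)$ with $u$.

**Theorem 2 (Lower bounds).** *Let the model have type $(k,\ell)$, assume (4), and fix $\delta>0$.*

*(a) On a network (1) with $c=0$ or without biases, every learner using GLD block, diagonal, dynamic or Hessian fails if $TD\le d^{k/4-\delta}$.*

*(b) On any architecture, every learner using Gaussian SGD fails if $TD\le d^{\min(k,\ell)/4-\delta}$.*

*The bounds are uniform over label laws of type $(k,\ell)$ with $\|G\|$ bounded.*

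For the absolute value, part (a) allows all weights and biases to be trained, so it covers both stages. For $c>0$ it covers the feature learning of Stage 1.

When $k>45(\ell+10)$, the two theorems place the best cost exponent of Gaussian SGD between $\ell/4$ and $23\ell+226$. Removing the blocks between neurons raises it to at least $k/4$.

## 4. The relationship between noise correlations and the learned feature

A learner that may process its observations freely could estimate the off-diagonal blocks of $\Sigma$ directly. Theorem 1 says that the SGD iteration exploits them unaided. The mechanism has three parts.

The neurons $v_1$ and $v_2$ diffuse over the sphere. Each alone is almost uniformly distributed, but their shared noise makes their joint law depend on $u$. The term $\mathbb Ef^2$ of the square loss makes them interact, which turns this joint dependence into a small bias in the law of $v_2$. The slow neurons average the network output over a long time and respond to that bias.

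To state this precisely, put $\kappa=1+c^2$ and $s_i=\eta a_i$. For a unit vector $w$ with $m=u\cdot w$, let $F(m)=\mathbb E[y\,\sigma(w\cdot x)]$. Write $m_j=u\cdot w_j$ and $q_{ij}=w_i\cdot w_j$. Gradients with respect to neurons are spherical gradients.

**Proposition 2 (The averaged dynamics).** *In Stage 1 of Theorem 1, with any signs and any fixed $J$, there is a polynomial $U$ with the following property. Let $\Psi$ be a fixed $C^2$ function of $(m_i,m_j,q_{ij})$. With probability $1-o(1)$, for all $n\le T$,*
$$\Psi_n=\Psi_0+s_3\sum_{t<n}\sum_{l\in\{i,j\}}\Big(F'+\frac{4a_2}{\kappa^2\eta}U'\Big)(m_{l,t})\;u\cdot\nabla_{w_l}\Psi_t+R_n,\qquad |R_n|\le\frac1d. \tag{5}$$

The term $F'$ is the ordinary gradient signal, of size $O(|m|^{k-1})$. The term $U'$ is created by the noise.

**Proposition 3 (The potential created by the noise).** *The polynomial $U$ is even. There is a number*
$$\vartheta=(1+o(1))\,\frac{2(-1)^{\ell/2}M_\ell}{3\pi^3}\,d^{-3-\ell/2}$$
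*such that, for large $d$, $U'(m)/\vartheta\ge m^3/2$ on $[2/\sqrt d,1]$ and $|U'|=O(|\vartheta|)$ on $[-1,1]$.*

A constant fraction of the slow neurons start with $|m|\ge3/\sqrt d$. With the right signs, this force carries each of them to a constant overlap.

## 5. Examples

For $z_0>0$ let
$$\omega_k(z)=e^{z^2/2}\operatorname{sign}\!\big(\sin((k+1)\arccos(z/z_0))\big)\,\mathbf 1\{|z|<z_0\}.$$
This function is bounded and has the parity of $k$. It is orthogonal to polynomials of degree less than $k$, but not to $z^k$. To check this classical fact, substitute $z=z_0\cos t$ and note that the lowest frequency of $\operatorname{sign}\sin((k+1)t)$ is $k+1$.

**Every type occurs.** For even $\ell$ and small $\lambda>0$, take $g=\lambda\omega_k$ and $G=1+\lambda\omega_\ell$. Let $y=g\pm\sqrt{G-g^2}$ with a fair random sign.

**Noiseless labels.** Take $y=\omega_k(z)/\|\omega_k\|$, so that $y^2$ does not depend on $k$. The quantity $\mathbb E[y^2z^2]$ is continuous in $z_0$ and lies strictly between $z_0^2/3$ and $z_0^2$. It therefore equals $1$ for some $z_0<\sqrt3$. For this $z_0$ we have $\mathbb E[y^2z^4]\le z_0^2<3$, so the type is $(k,4)$.

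Now let $k=k(d)\to\infty$ through odd integers. The uniformity statements in the two theorems give the following.

**Corollary 1.** *For these bounded, noiseless labels and every $\delta>0$, Stage 1 of SGD or Gaussian SGD reaches overlap $1-\delta$ with probability $1-\delta$, in polynomial time and at constant width. Every learner of polynomial cost in the setting of Theorem 2(a) fails.*

## 6. Discussions

**Alignment with the Hessian is not the only benefit of SGD noise.** GLD Hessian is perfectly aligned with the Gauss–Newton matrix, and it fails. What helps here is the dependence of the covariance on the labels.

**Limits of the results.** The three scales in (3) are chosen for the proof, and the constants in the exponent are far too large for practice. We do not treat output weights of comparable size. Theorem 2(a) rests on Proposition 1, which need not hold for smooth activations or for the ReLU with biases. The results concern fresh samples. They do not show that this mechanism causes the gaps observed on image data.

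## 7. Conclusion

For the single-index models and networks studied here, correlations between the noises of different neurons are a computational resource. With them, SGD on a suitably scaled network learns with an exponent of order $\ell$. This order is optimal for Gaussian noise with the SGD covariance. Without them the exponent is at least $k/4$, even if every neuron keeps its exact covariance.

## References

- Abbe, E., Boix-Adserà, E. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
- Abbe, E., Boix-Adserà, E., Misiakiewicz, T. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
- Abbe, E., Sandon, C. On the universality of deep learning. NeurIPS, 2020.
- Barzilai, D., Shamir, O. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- Ben Arous, G., Gheissari, R., Jagannath, A. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
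- Blanc, G., Gupta, N., Valiant, G., Valiant, P. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- Chen, F., Kunin, D., Yamamura, A., Ganguli, S. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
- Damian, A., Lee, J. D., Soltanolkotabi, M. Neural networks can learn representations with gradient descent. COLT, 2022.
- Damian, A., Ma, T., Lee, J. D. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
- Dandi, Y., et al. The benefits of reusing batches for gradient descent in two-layer networks. ICML, 2024.
- Demir, S., Dogan, Z. Decomposing SGD dynamics in neural networks: teacher-induced spikes and variance inflation. arXiv:2611.24908, 2026.
- HaoChen, J. Z., Wei, C., Lee, J. D., Ma, T. Shape matters: understanding the implicit bias of the noise covariance. COLT, 2021.
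- Joshi, N., Misiakiewicz, T., Srebro, N. On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS, 2024.
- Lee, J. D., Oko, K., Suzuki, T., Wu, D. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. NeurIPS, 2024.
- Li, Z., Wang, T., Arora, S. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- O'Donnell, R. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- Papanicolaou, G., Stroock, D., Varadhan, S. R. S. Martingale approach to some limit theorems. Duke Turbulence Conference, 1977.
- Tsiolis, K. C., Mousavi-Hosseini, A., Erdogdu, M. A. From information to generative exponent: learning rate induces phase transitions in SGD. arXiv:2510.21020, 2025.
- Zhu, Z., Wu, J., Yu, B., Wu, L., Ma, J. The anisotropic noise in stochastic gradient descent: its behavior of escaping from sharp minima and regularization effects. ICML, 2019.

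## Appendix A. Derivations and proofs

Constants do not depend on $d$ or $u$. In A.2 and A.3 they depend on the label law only through $G$ and bounds on the moments of $y$.

### A.1 Proof of Proposition 1

Since $\sigma(t)=t\sigma'(t)$,
$$\phi_j=\sigma'(w_j\cdot x+b_j)\,\big(w_j\cdot x+b_j,\ a_jx,\ a_j\big).$$
The last coordinate is absent if there are no biases. Moreover, $\sigma'(t)^2=\kappa+2c\operatorname{sign}t$.

The term $\kappa$ contributes polynomials of degree at most two to $\phi_j\phi_j^T$. These are orthogonal to $G-1$, because $\ell\ge4$. The other term vanishes if $c=0$. Without biases it contributes an odd function of $x$, or a quadratic one if $w_j=0$. Both are orthogonal to $G-1$. ∎

### A.2 Proof of Proposition 2

We use the corrector method of stochastic averaging (Papanicolaou et al., 1977), with polynomial correctors. The symbols $\nabla$ and $\Delta$ denote the spherical gradient and Laplacian, and $dv$ is the uniform probability measure. We write $\mathbb E_t$ for expectation given the past, and $\sigma_x(v)=\sigma(v\cdot x)$.

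**Step 1: one update.** Each neuron is updated by $v^+=(v+s\xi)/|v+s\xi|$ with $\xi\perp v$. The steps are
$$s_1=\varepsilon^4,\qquad |s_2|=\varepsilon^5,\qquad |s_3|=\varepsilon^{13}.$$
For SGD, $\xi=(y-f(x))\nabla\sigma_x(v)$. Gaussian SGD has the same first two joint moments, apart from an extra variance of at most $\varrho^2/a_3^2\le\varepsilon^6$.

In both cases $\mathbb E_t|\xi\cdot e|^r\le C_r|e|^r$ for all vectors $e$ and all $r\ge2$. Hence $\mathbb E_t|\xi|^r\le C_rd^{r/2}$. Also, $|v^+-v|\le|s\xi|$ and $|v^+-v-s\xi|\le|s\xi|^2$.

The mean is
$$\mu=\mathbb E_t\xi=\nabla F(u\cdot v)-\sum_{v'\ne v}a_{v'}\nabla K(v\cdot v'), \tag{6}$$
where the sum is over the other neurons. The kernel $K(v\cdot v')=\mathbb E[\sigma_x(v)\sigma_x(v')]$ is
$$K(q)=c^2q+\frac2\pi\Big(\sqrt{1-q^2}+q\arcsin q\Big)=c^2q+\frac2\pi\Big(1+\frac{q^2}2+\frac{q^4}{24}+\cdots\Big).$$

In orthonormal Hermite coefficients, $F(m)=\sum_{i\ge k}g_i\sigma_im^i$. We have $\sigma_i=0$ for odd $i\ge3$. So $F$ is even and analytic on $(-1,1)$, and $|F'(m)|\le C|m|^{45(\ell+10)}$ for $|m|\le1/2$. By Cauchy–Schwarz, $|\nabla F(u\cdot v)|\le2$ everywhere. This gradient vanishes at $v=\pm u$, and (5) is read accordingly.

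Every $L^r$ norm of $f$ is $O(\varepsilon^6)$. Proposition 1 therefore gives, in operator norm,
$$\mathbb E_t\xi\xi^T=\kappa(I-vv^T)+O(\varepsilon^6),\qquad \mathbb E_t\xi_1\xi_2^T=\mathbb E\big[G\,\nabla\sigma_x(v_1)\nabla\sigma_x(v_2)^T\big]+O(\varepsilon^6). \tag{7}$$

Let $\tau$ be the first time at which one of $|v_1\cdot v_2|$, $|v_i\cdot u|$, $|v_i\cdot w_j|$ exceeds $d^{-1/3}$. Let $\tilde K$ be the Taylor polynomial of $K$ of degree $45(\ell+10)$. For $t<\tau$, (6) becomes
$$\mu_1=-a_2\nabla_1\tilde K(v_1\cdot v_2)+O(\varepsilon^{15}),\qquad \mu_2=-a_1\nabla_2\tilde K(v_1\cdot v_2)+O(\varepsilon^{15}). \tag{8}$$

Fix a slow neuron $w$ and put $e=\nabla_w\Psi$. Then $e\perp w$, and $e$ is a bounded Lipschitz function of the slow neurons. The increments of $w$ and $e$ thus have conditional $L^r$ norm $O(\sqrt d\,\varepsilon^{13})$.

Let $\mathcal P$ be the class of polynomials in the inner products of $v_1,v_2,u,w,e$ whose degree and coefficients are bounded independently of $d$. We omit the variables $v_i\cdot v_i=1$. For $\Phi\in\mathcal P$, let $\mathcal A\Phi$ be its expected increment when $v_1,v_2$ are updated and $w,e$ are held fixed.

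The point $v^+$ is the image under the exponential map at $v$ of a vector $s\xi+O(|s\xi|^3)$. Taylor's formula along geodesics and (7) give
$$\mathcal A\Phi=\sum_{i=1}^2\Big(s_i\mu_i\cdot\nabla_i\Phi+\frac\kappa2s_i^2\Delta_i\Phi\Big)+s_1s_2\,\mathcal Q\Phi+O(d^{3/2}s^3), \tag{9}$$
where
$$\mathcal Q\Phi=\mathbb E\big[G\,(\nabla\sigma_x(v_1)\cdot\nabla_1)(\nabla\sigma_x(v_2)\cdot\nabla_2)\Phi\big].$$
In (9), $s=s_1$ in general, and $s=|s_2|$ if $\Phi$ does not involve $v_1$. The operator $\mathcal Q$ carries the correlation between the two neurons.

We have $\Delta_i\Phi=O(d)$ and $\mathcal Q\Phi=O(d)$. By (8), $s_i\mu_i=O(\varepsilon^{11})$. So for $t<\tau$,
$$\mathcal A\Phi=\frac\kappa2s_i^2\big(\Delta_i\Phi+O(d\varepsilon)\big). \tag{10}$$
This holds with $i=1$ for every $\Phi\in\mathcal P$, and with $i=2$ if $\Phi$ does not involve $v_1$.

**Step 2: $\mathbb P(\tau\le T)\to0$.** Let $X$ be one of the inner products defining $\tau$, and let $s$ be the absolute step of the faster neuron in it. Put $\gamma=\kappa s^2(d-1)/2$. For $t<\tau$, (10) and the increment bounds give
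$$\mathbb E_t(X^+-X)=-\gamma X+O(\gamma/d),\qquad \mathbb E_t|X^+-X|^r\le C_rs^r.$$
For even $r$, the binomial formula and Young's inequality then give
$$\mathbb E_t(X^+)^r\le(1-r\gamma)X^r+C_r\gamma\Big(\frac{|X|^{r-1}+X^{r-2}}d+d^{-r/2}\Big)\le(1-\gamma)X^r+C_r'\gamma d^{-r/2}.$$
Initially $\mathbb EX_0^r=O(d^{-r/2})$. By induction, $\mathbb E[X_t^r;\tau\ge t]=O(d^{-r/2})$ uniformly in $t$. Hence $\mathbb P(\tau=t)=O(d^{-r/6})$. Take $r$ large and sum over $t\le T$.

**Step 3: time averages.** For adapted sequences, write $Z\approx Z'\ [\delta]$ if
$$\mathbb E\max_{n\le T}\Big|\sum_{t<n\wedge\tau}(Z_t-Z'_t)\Big|=O(T\delta).$$
For every $\Phi\in\mathcal P$,
$$\mathcal A\Phi\approx0\quad[\sqrt d\,\varepsilon^{13}]. \tag{11}$$
Indeed, the increments of $\Phi$ telescope to $O(1)$. The motion of $w,e$ contributes $O(T\sqrt d\,\varepsilon^{13})$. By Doob's inequality, the martingale part contributes $O(\sqrt{Td}\,\varepsilon^4)$, which is smaller.

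Next let $Y\in\mathcal P$ be a monomial of degree $n\ge1$ in $v_i$. Then
$$\Delta_iY=-\lambda_nY+Y',\qquad\lambda_n=n(n+d-2),$$
where $Y'$ is the Euclidean Laplacian of $Y$. It belongs to $\mathcal P$ and has lower degree in $v_i$. By induction on the degree, every $Z\in\mathcal P$ can be written as $Z=\int Z\,dv_i-\Delta_i\Phi$, with $\Phi$ and $\int Z\,dv_i$ in $\mathcal P$.

Apply this to $Z$ with $i=1$, and then to $\int Z\,dv_1$ with $i=2$. Equations (10) and (11) give
$$Z\approx\iint Z\,dv_1\,dv_2\quad[d\varepsilon]\qquad\text{for every }Z\in\mathcal P. \tag{12}$$

We also need that, for $H\in\mathcal P$,
$$\mathcal QH\approx\iint\mathcal QH\,dv_1\,dv_2\quad[d^2\varepsilon]. \tag{13}$$
To prove this, put $z_i=v_i\cdot x$ and let $\Gamma$ be the Gram matrix of $(u,v_1,v_2)$. Then $\mathcal QH=\mathbb E[G(z)\sigma'(z_1)\sigma'(z_2)S(x)]$. Here $S$ is a combination, with coefficients in $\mathcal P$, of $|x|^2$ and of products of two inner products of $x$ with $v_1,v_2,u,w,e$.

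The conditional mean of $S$ given $(z,z_1,z_2)$ is a polynomial of degree at most two in these variables. Its coefficients are affine in $d$, and polynomial in the inner products and the entries of $\Gamma^{-1}$. The mean of $G(z)\sigma'(z_1)\sigma'(z_2)$ times a monomial in $(z,z_1,z_2)$ is smooth in $\Gamma$ near $I$, as one sees by differentiating the Gaussian density.

Expand at $\Gamma=I$ to a sufficiently high fixed order. This gives $\mathcal QH=dZ+O(\varepsilon)$ with $Z\in\mathcal P$, whenever the off-diagonal entries of $\Gamma$ are at most $d^{-1/3}$ in absolute value. That condition holds for $t<\tau$. Under $dv_1dv_2$ it fails with superpolynomially small probability, and both $\mathcal QH$ and $dZ$ are $O(d)$ everywhere. So (12) implies (13).

**Step 4: the force on a slow neuron.** Let $P_n$ be the Gegenbauer polynomial of degree $n$ for the sphere in $\mathbb R^d$, with $P_n(1)=1$. As $d\to\infty$, the coefficients of $P_n(t)$ converge to those of $t^n$. Write $\tilde K=\sum_nK_nP_n$. Then $K_n$ converges to the $n$th coefficient of $\tilde K$, and $K_n=0$ for odd $n\ge3$. Define
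$$\chi=\sum_{n\ge1}\frac{K_n}{\lambda_n}P_n,\qquad h(v)=e\cdot\nabla_w\tilde K(w\cdot v),\qquad p(v)=e\cdot\nabla_w\chi(w\cdot v).$$
Thus $-\Delta p=h$. By (6), for $t<\tau$,
$$\mu_w\cdot e=F'(u\cdot w)\,u\cdot e-a_1h(v_1)-a_2h(v_2)+O(\varepsilon^{15}). \tag{14}$$

Put $Z_i=\nabla_i\tilde K(v_1\cdot v_2)\cdot\nabla p(v_i)\in\mathcal P$. Apply (8), (9) and (11) to $\Phi=p(v_i)$, and multiply by $2a_i/(\kappa s_i^2)$. This gives
$$a_1h(v_1)\approx-\frac{2a_2}{\kappa\eta}Z_1,\qquad a_2h(v_2)\approx-\frac{2a_1}{\kappa\eta}Z_2\qquad[d^2\varepsilon^{10}]. \tag{15}$$
We have $\int Z_1\,dv_2=0$ and $|a_2|/\eta=\varepsilon^9$. So (12) gives $a_1h(v_1)\approx0\ [d^2\varepsilon^{10}]$.

The coefficient of $Z_2$ is of the larger order $\varepsilon^8$, so we need the next term of its average. Let
$$H=\nabla_2\chi(v_1\cdot v_2)\cdot\nabla p(v_2),\qquad\text{so that}\qquad-\Delta_1H=Z_2.$$
Apply (9) and (11) to $H$, and divide by $\kappa s_1^2/2$. All terms except those containing $\Delta_1H$ and $\mathcal QH$ become $O(d\varepsilon^2)$. With (13), we obtain
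$$Z_2\approx\frac{2s_2}{\kappa s_1}\iint\mathcal QH\,dv_1\,dv_2\quad[d^2\varepsilon^2]. \tag{16}$$

Put $\psi_x(v)=\int\tilde K(v\cdot v')\sigma_x(v')\,dv'$. Integration by parts gives
$$\int\nabla\sigma_x(v_1)\cdot\nabla_1H\,dv_1=\int\sigma_x(v_1)Z_2\,dv_1=\nabla\psi_x(v_2)\cdot\nabla p(v_2).$$
Consequently $\iint\mathcal QH\,dv_1dv_2=\mathbb E[G\,B_x(p)]$, where
$$B_x(Y)=\int\nabla\sigma_x\cdot\nabla\big(\nabla\psi_x\cdot\nabla Y\big)\,dv.$$

The functional $B_x$ is rotation equivariant and positively homogeneous of degree two in $x$. A linear functional on the spherical harmonics of degree $n$ that is invariant under the rotations fixing $x$ is a multiple of evaluation at $x/|x|$. So on these harmonics $B_x(Y)=A_n|x|^2Y(x/|x|)$ for some number $A_n$. By the same principle,
$$\mathbb E\big[G\,|x|^2P_n(w\cdot x/|x|)\big]=r_nP_n(u\cdot w),\qquad r_n=\mathbb E\big[G\,|x|^2P_n(z/|x|)\big].$$
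Therefore $\iint\mathcal QH\,dv_1dv_2=U'(u\cdot w)\,u\cdot e$, with
$$U=\sum_{n\ge1}\frac{K_nA_nr_n}{\lambda_n}P_n. \tag{17}$$
Since $a_1s_2/s_1=a_2$, equations (14)–(16) yield
$$\mu_w\cdot e\approx\Big(F'+\frac{4a_2}{\kappa^2\eta}U'\Big)(u\cdot w)\;u\cdot e\quad[d^2\varepsilon^{10}]. \tag{18}$$

**Step 5: conclusion.** The increment of $\Psi$ is
$$s_3\sum_l\xi_{w_l}\cdot\nabla_{w_l}\Psi+O\Big(s_3^2\sum_l|\xi_{w_l}|^2\Big).$$
Sum over $t<n\wedge\tau$ and take the expected maximum over $n\le T$. The second-order terms contribute $O(Td\varepsilon^{26})$, and the martingale contributes $O(\sqrt T\varepsilon^{13})$. The replacement (18) contributes $O(Td^2\varepsilon^{23})$. The total is $O(d^2\varepsilon^{1/2})=O(d^{-5})$. Markov's inequality and Step 2 prove (5). ∎

### A.3 Proof of Proposition 3

We estimate the coefficients in (17). We use the standard fact that $d^{n/2}P_n(\zeta/\sqrt d)$ converges coefficientwise to the monic Hermite polynomial $\mathrm{He}_n(\zeta)$. We also use the formula
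$$P_4(t)=\frac{(d+2)(d+4)t^4-6(d+2)t^2+3}{d^2-1}. \tag{19}$$

**The numbers $r_n$.** Since $G$ is even, $r_n=0$ for odd $n$. For $n\ge1$ we may replace $G$ by $G-1$ in the definition of $r_n$. In particular $r_2=0$, because $|x|^2P_2(z/|x|)$ is quadratic in $x$.

Write $|x|^2=z^2+W$, with $W\sim\chi^2_{d-1}$ independent of $z$, and put $\rho=z^2/W$. For even $n$, the function $|x|^2P_n(z/|x|)$ is a combination, with bounded coefficients, of the functions $W\rho^i(1+\rho)^{1-i}$. The terms $i=0,1$ are quadratic in $x$ and contribute nothing.

For $i\ge2$, the function $\rho^i(1+\rho)^{1-i}$ has bounded derivatives of each positive order on $[0,\infty)$. Its Taylor terms of degree less than $\ell/2$ in $\rho$ are orthogonal to $G-1$. Hence
$$r_n=O(\mathbb EW^{1-\ell/2})=O(d^{1-\ell/2}).$$
For $n=4$ only $i=2$ contributes. The coefficient of $\rho^{\ell/2}$ in $\rho^2/(1+\rho)$ is $(-1)^{\ell/2}$. Expanding one order further gives
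$$r_4=(1+o(1))(-1)^{\ell/2}M_\ell\,d^{1-\ell/2}.$$

**The numbers $A_n$, for even $n\ge4$.** Take $|x|=1$ and let $t=v\cdot x$ with $v$ uniform. The Funk–Hecke formula gives
$$\psi_x(v)=\psi(t)=\sum_iK_i\,\mathbb E[\sigma(t)P_i(t)]\,P_i(t).$$
Evaluating $B_x$ at $Y=P_n(t)$ gives
$$A_n=\mathbb E\Big[(1-t^2)\,\sigma'(t)\,\big((1-t^2)\psi'(t)P_n'(t)\big)'\Big].$$

The term $i=1$ of $\psi$ contributes nothing. Its pairing with the part $\operatorname{sign}t$ of $\sigma'$ vanishes by parity. Its pairing with the constant part is proportional to
$$\int\nabla t\cdot\nabla(\nabla t\cdot\nabla Y)\,dv=\frac{d-1}2\int\nabla(t^2)\cdot\nabla Y\,dv=0.$$

The remaining nonconstant terms have even $i\ge2$. Substitute $t=\zeta/\sqrt d$. The absolute moments of $\zeta$ converge to those of a standard Gaussian, so term $i$ contributes $O(d^{1-i-n/2})$. Thus $A_n=O(d^{-1-n/2})$, and the leading term has $i=2$. Since $K_2\to1/\pi$, with $\zeta$ now standard Gaussian,
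$$d^3A_4\to\frac1\pi\,\mathbb E\big[|\zeta|(\zeta^2-1)\big]\cdot8\,\mathbb E\big[4|\zeta|^3-6|\zeta|\big]=\frac{32}{\pi^2}.$$

**The potential.** Put $\vartheta=K_4A_4r_4/\lambda_4$. Since $K_4\to1/(12\pi)$ and $\lambda_4\sim4d$, this number has the stated asymptotics. The estimates above give the finite sum
$$U/\vartheta=P_4+\sum_{n\ge6,\ n\text{ even}}O(1/d)\,P_n.$$
For $2/\sqrt d\le m\le1$, formula (19) gives $P_4'(m)\ge m^3$. On the same interval, $|P_n'(m)|\le Cm^{n-1}\le Cm^3$ for the other terms. All the $P_n'$ that occur are bounded on $[-1,1]$. The claims follow. ∎

### A.4 Proof of Theorem 1

**The signs.** Since $F$ is analytic, we can choose the sign of $a_3$ and a constant $\bar m\in(0,1)$ so that $a_3F'\ge0$ on $[0,\bar m]$. If $g$ is odd, then $F=0$ and $\bar m$ can be any number in $(0,1)$. Choose the sign of $a_2$ so that $a_2a_3\vartheta>0$.

By Proposition 2, with probability $1-o(1)$ the overlap of each slow neuron satisfies
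$$m_n=m_0+\sum_{t<n}V(m_t)+R_n,\qquad V(m)=s_3(1-m^2)\Big(F'+\frac{4a_2}{\kappa^2\eta}U'\Big)(m).$$
The function $V$ is odd, and both $|V|$ and $|R_n|$ are at most $1/d$.

**Barriers.** Suppose that $V\ge0$ on $[\alpha,\alpha+6/d]$ and that the overlap exceeds $\alpha+6/d$ at some time. Then it stays at least $\alpha$ until time $T$.

Otherwise, let $n$ be the first later time at which it is below $\alpha$. Let $n'$ be the last time before $n$ at which it exceeds $\alpha+6/d$. A step has size at most $3/d$, so $m_{n'+1}>\alpha+3/d$. The drift is nonnegative at all times strictly between $n'$ and $n$. Hence $m_n\ge m_{n'+1}-2/d>\alpha$, a contradiction.

**Part (a).** Call a slow neuron *good* if $|m_0|\ge3/\sqrt d$. The neurons are good independently, each with probability tending to $\mathbb P(|z|\ge3)>0$. For any fixed $N$, we can therefore choose $J$ so that at least $N$ are good with probability at least $1-\delta/3$.

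Consider a good neuron. By oddness, assume $m_0>0$. On $[2/\sqrt d,\bar m]$, Proposition 3 gives
$$TV\ge c_1\,\varepsilon^{-45/2}\,\varepsilon^{13}\,\varepsilon^{9}\,d^{-3-\ell/2}\,d^{-3/2}=c_1\sqrt d$$
for a constant $c_1>0$. By the barrier property, the overlap never falls below $2/\sqrt d$. It cannot stay at most $\bar m$ for $T$ steps, since the accumulated drift would tend to infinity. So it exceeds $\bar m$ at some time, and the barrier property gives $m_T\ge\bar m-6/d$.

This proves (a) with $m_*=\bar m/2$. For odd $g$, apply the argument also with $\bar m>1-\delta$. In that case it uses only Propositions 2 and 3, which gives the stated uniformity.

**The slow neurons stay uncorrelated.** We claim that, for $i\ne j$, at time $T$,
$$q_{ij}-m_im_j\to0\quad\text{in probability}. \tag{20}$$

Fix $\delta_1\in(0,1)$. Choose $1-\delta_1<\alpha_1<\alpha_2<1$ so that $V$ has one sign on $[\alpha_1,\alpha_2]$ for all large $d$. If $F\not\equiv0$, any such interval without zeros of $F'$ will do. If $F\equiv0$, use Proposition 3.

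If $V\le0$ there, the barrier property, applied to $m$ and $-m$, shows that $|m|$ never exceeds $\alpha_2$. If $V\ge0$ there, it shows that $|m_T|\ge\alpha_1$ whenever $|m|$ has exceeded $\alpha_2$. So with probability $1-o(1)$, one of two cases occurs.

In the first case, one of the two neurons ends with $|m_T|\ge\alpha_1$. Then $|q_{ij}-m_im_j|\le\sqrt{2\delta_1}$.

In the second case, both overlaps stay in $[-\alpha_2,\alpha_2]$. Apply Proposition 2 to a $C^2$ function that on this region equals
$$\Psi=\frac{q_{ij}-m_im_j}{\sqrt{(1-m_i^2)(1-m_j^2)}}.$$
This is the cosine of the angle between the components of $w_i$ and $w_j$ orthogonal to $u$. Moving a neuron towards $u$ does not change it, so $u\cdot\nabla_{w_l}\Psi=0$. Hence $|\Psi_T|\le|\Psi_0|+1/d$, which tends to zero in probability. As $\delta_1$ is arbitrary, (20) follows.

**Part (b).** Fix $\delta_2>0$. Choose a polynomial $\bar g=\sum_i\bar g_ih_i$ with $\|g-\bar g\|\le\delta_2$, where the $h_i$ are the orthonormal Hermite polynomials. For $m_*\le|m|\le1$, put $\bar g_m=\sum_i\bar g_im^{-i}h_i$. Summing over $N$ good neurons, we have
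$$\Big\|\frac1N\sum_j\bar g_{m_j}(w_j\cdot x)-\bar g(z)\Big\|^2=\sum_i\frac{\bar g_i^2}{N^2}\sum_{j,j'}\Big[\Big(\frac{q_{jj'}}{m_jm_{j'}}\Big)^i-1\Big]\le\frac{C(\delta_2)}N+o(1).$$
The last step holds in probability, by (20).

Every smooth, compactly supported $\varphi$ satisfies $\varphi(t)=\frac12\int\varphi''(-b)\sigma(t+b)\,db$. So the functions $\mathbb E_b[\nu(b)\sigma(\cdot+b)]$, with $\nu$ bounded and $b\sim\mathcal N(0,1)$, are dense in $L^2$. Approximating each $h_i$ in this way gives functions $\nu_m$ with
$$\big\|\mathbb E_b[\nu_m(b)\sigma(\cdot+b)]-\bar g_m\big\|\le\delta_2,\qquad\sup_b|\nu_m(b)|\le C(\delta_2),$$
uniformly for $m_*\le|m|\le1$.

Set $a_j^*=\nu_{m_j}(b_j)/N$ for the $N$ good neurons, and $a_j^*=0$ for all others. The biases are independent of each other and of Stage 1. On the event that Stage 1 succeeds, it follows that
$$\mathbb E_b\|f_{a^*}-g_u\|^2\le C\delta_2^2+C'(\delta_2)/N+o(1),$$
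with $C$ absolute.

Stage 2 is projected stochastic gradient descent on a convex function. Its gradient estimates are unbiased, with second moment $O(d^2)$. Expand $|a_{t+1}-a^*|^2$, sum over $t$, and use convexity. For the averaged iterate $\hat a$ this gives
$$\mathbb E[L(\hat a)-L(a^*)]=O(d^2/\sqrt T)=o(1).$$
Finally, $L=\frac12\|f-g_u\|^2$ plus a constant. Choose $\delta_2$ small, then $N$ large, then $J$ large. Markov's inequality proves (b). ∎

### A.5 Proof of Theorem 2

We compare with labels that are independent of the input. This follows the "junk flow" argument of Abbe and Sandon (2020) and Abbe and Boix-Adserà (2022). Here the covariance also depends on the target, and the exponent must not depend on $\beta$. The next lemma allows this. Put $\epsilon_j=(\log^2d/d)^{j/4}$.

**Lemma 1.** *Fix integers $j\ge2$ and $B\ge1$. Let $\psi\in L^2(\mathcal N(0,1))$ be orthogonal to polynomials of degree less than $j$, and let $\psi_u(x)=\psi(u\cdot x)$. For every $h\in L^2(\mathcal N(0,I_d))$,*
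$$\big(\mathbb E_u\langle h,\psi_u\rangle^2\big)^{1/2}\le C_{j,B}\,\epsilon_j\,\|\psi\|\,\big(\|h\|_1+d^{-B}\|h\|_2\big).$$

*Proof.* The kernel $\langle\psi_u,\psi_{u'}\rangle$ is bounded in absolute value by $\|\psi\|^2|u\cdot u'|^j$. Also, $\mathbb E_{u'}|u\cdot u'|^j\le(j/d)^{j/2}$. Schur's test gives
$$\mathbb E_u\langle h,\psi_u\rangle^2\le(j/d)^{j/2}\|\psi\|^2\|h\|_2^2. \tag{21}$$

Normalize so that $\|h\|_1\le1$ and $\|h\|_2\le d^B$. The part of $\psi$ of degree at least $j+4B$ is handled by (21), with $j+4B$ in place of $j$.

A component of $\psi$ of degree $i<j+4B$ pairs only with the degree-$i$ Hermite part $h^{(i)}$ of $h$. Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) gives $\|h^{(i)}\|_2\le\rho^{-i}\|h\|_{1+\rho^2}$ for $0<\rho\le1$. Take $\rho^2=1/\log d$. Interpolation between $L^1$ and $L^2$ gives $\|h\|_{1+\rho^2}\le d^{2B\rho^2}=e^{2B}$. By (21), this component contributes $O(\epsilon_i\|\psi\|)$. Sum over $j\le i<j+4B$. ∎

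Let the subscript $0$ refer to labels that are fair signs, independent of $x$. Fix $\theta$ satisfying (4), and put
$$\phi=\nabla_\theta f,\qquad\zeta=f\phi-\mathbb E[f\phi],\qquad\nu=\mathbb E[g_u\phi].$$
The means in (2) under the two label laws differ by $\nu$. Expanding the covariance of $(y-f)\phi$ gives
$$\Sigma_0=\mathbb E\phi\phi^T+\mathbb E\zeta\zeta^T,$$
$$\Sigma_u-\Sigma_0=\mathbb E[(G_u-1)\phi\phi^T]-\mathbb E[g_u(\phi\zeta^T+\zeta\phi^T)]-\nu\nu^T. \tag{22}$$

In the first four rows of Table 1, $C=\Lambda(\Sigma)$. Here $\Lambda$ is the Frobenius-orthogonal projection onto an algebra of matrices: all matrices, block-diagonal matrices, diagonal matrices, or multiples of $I$. The matrix $S=\Lambda(\Sigma_0)+\varrho^2I$ belongs to this algebra. Hence, for every matrix $X$,
$$\operatorname{Tr}(S^{-1}\Sigma_0)\le D,\qquad S^{-1/2}\Lambda(X)S^{-1/2}=\Lambda(S^{-1/2}XS^{-1/2}).$$

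Put $\tilde\phi=S^{-1/2}\phi$ and $\tilde\zeta=S^{-1/2}\zeta$. The trace bound says that $\mathbb E|\tilde\phi|^2+\mathbb E|\tilde\zeta|^2\le D$. By Cauchy–Schwarz, the squared $L^1$ norms of the entries of $\tilde\phi\tilde\phi^T$ sum to at most $D^2$. The same holds for $\tilde\phi\tilde\zeta^T$. By (4) and Hölder's inequality, their squared $L^2$ norms sum to $O(d^{10\beta})$.

Apply Lemma 1 entrywise, with $B\ge5\beta$. We obtain $\mathbb E_u|S^{-1/2}\nu|^2=O(D\epsilon_k^2)$ and
$$\mathbb E_u\big\|S^{-1/2}\Lambda(\Sigma_u-\Sigma_0)S^{-1/2}\big\|_F=O\big(D(\epsilon_k+\epsilon_\ell)\big). \tag{23}$$

In part (a), Proposition 1 shows that $\Lambda$ annihilates the first term of (22). So $\epsilon_\ell$ disappears from (23). For GLD Hessian, take $S=\mathbb E\phi\phi^T+\varrho^2I$. The two covariances are then equal, and the bound on $S^{-1/2}\nu$ still holds.

The total variation distance between $\mathcal N(\mu,S)$ and $\mathcal N(\mu+\nu,S+X)$ is at most an absolute constant times
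$$|S^{-1/2}\nu|+\|S^{-1/2}XS^{-1/2}\|_F.$$
When this sum is at most $1/2$, the bound follows from Pinsker's inequality and the formula for the Gaussian relative entropy. Otherwise it is trivial.

Now couple the true run with the run on independent labels, maximally at each step until they first differ. The iterates of the latter run are independent of $u$. Averaged over $u$, the probability that the runs ever differ is therefore $O(TD\epsilon_k)$ in part (a), and $O(TD(\epsilon_k+\epsilon_\ell))$ in part (b). Under the respective hypotheses, both tend to zero.

It remains to see that an output independent of $u$ fails. By (21), the inner product of $g_u$ with $\hat f/\|\hat f\|$ tends to zero in probability. Hence $\|\hat f-g_u\|^2\ge\|g\|^2-o(1)$, which is also immediate if $\hat f=0$. The statement about overlaps follows from concentration on the sphere and a union bound. ∎
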